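# Local Free Energies for Tensor-Network Belief Propagation Have Spurious Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

For a graphical model with positive potentials, every local minimum of the Bethe free energy is a fixed point of belief propagation (BP). This is what allows Yuille's double-loop algorithm [12] to replace BP by descent. BP is now widely applied to tensor network states, where the messages are positive Hermitian matrices, and Tindall *et al* [9] have asked whether such guarantees carry over. We give a negative answer for every *local free energy*. By this we mean a sum of terms of range $r$ that is continuously differentiable in the tensors and has compact sublevel sets and tensor-independent constraints. Its variables must be obtained from the messages by a continuous local rule and must determine the Bethe estimate of the norm. The variables and terms are otherwise arbitrary. On the $N\times N$ square lattice with $N>2010r$, bond dimension two and positive definite site operators, every such function has, for some network, a local minimum that corresponds to no BP fixed point, real or complex. Every continuous descent algorithm for the function stalls at such a minimum. No complexity assumption is used.

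## 1 Introduction

Belief propagation need not converge on a graph with loops. For classical models there is a general remedy. Yedidia, Freeman and Weiss [11] identified the BP fixed points with the stationary points of the Bethe free energy, and showed that all its local minima are interior when the potentials are positive. Yuille [12] gave a double-loop algorithm that lowers this function at each outer step, and Heskes [4] developed the method further.

BP has since become a standard way to approximate and gauge tensor network states [1], [2], [8]. Its convergence has been proved for strongly injective tensors [6], but finding a fixed point remains a difficulty in general [7]. Tindall *et al* [9] observe that the Bethe functional of the messages is unbounded below. They leave open whether the guarantees of double-loop algorithms extend to tensor networks.

Unboundedness alone does not decide the question, because the classical functional of the messages is unbounded too. It plays the part of Yuille's *dual* energy, for which the solutions are saddle points. The double-loop algorithm works with a different function, the *primal* free energy of the beliefs. So we must ask whether tensor networks have a primal free energy, perhaps with unfamiliar beliefs and an unfamiliar entropy. The closest earlier work does not provide one. Alkabetz and Arad [1] extend the Bethe formula to complex-valued beliefs, which gives a stationarity principle. Huang and Vontobel (see [5]) define the Bethe partition function through the fixed points and relate it to graph covers.

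This paper shows that no local primal free energy exists. The class we exclude is defined by conditions (F1)–(F4) below. It allows arbitrary belief spaces, arbitrary local entropies and constraints that do not involve the tensors, regions of any fixed size, and different terms at different sites. The classical Bethe free energy meets all four conditions. For tensor networks we prove that each member of the class has spurious local minima, and that each continuous descent algorithm stalls at one of them. The algorithm itself need not be local, so it may contain an exact inner loop.

Section (2) defines BP and local free energies. Section (3) constructs networks at which the largest and the smallest Bethe values jump. Section (4) shows that if the global minima of a local free energy are always BP fixed points, then on these networks its value at a fixed point is an affine function of the Bethe value. Section (5) combines the two facts to obtain the main result, Theorem 6. Section (6) discusses the hypotheses.

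## 2 Belief Propagation and Local Free Energies

We first describe BP for tensor network states and the properties of its fixed points that we need. We then define the free energies to be considered.

### 2.1 The BP equations and the Bethe value

The graph is the square lattice $\{0,\dots,N-1\}^2$, with distances measured in the maximum norm. Each edge carries the space $\mathbb C^2$. A *network* $A$ assigns to each site $v$ a positive definite Hermitian operator $A_v$ on the tensor product of the spaces on its edges. These are the double-layer tensors of injective projected entangled pair states. We write $A\preceq A'$ if every $A'_v-A_v$ is positive semidefinite.

Matrices are contracted by the pairing $\langle X,Y\rangle=\sum_{k,l}X_{kl}Y_{kl}$. A message $m_{u\to v}$ is a positive semidefinite $2\times2$ Hermitian matrix, of trace one unless stated otherwise. The update $U_{v\to u}(A,m)$ contracts $A_v$ with the messages arriving from all neighbours except $u$. It is positive definite. The set $\mathrm{Fix}(A)$ of BP fixed points is defined by

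$$m_{v\to u}\propto U_{v\to u}(A,m)\quad\text{for all neighbours }u,v. \tag{1}$$

The *Bethe value* is the BP estimate of the logarithm of the squared norm of the state:

$$L(A,m)=\sum_v\log Z_v-\sum_{\{u,v\}}\log Z_{uv},\qquad Z_v=\Big\langle A_v,\bigotimes_u m_{u\to v}\Big\rangle,\quad Z_{uv}=\langle m_{u\to v},m_{v\to u}\rangle. \tag{2}$$

Rescaling a message does not change it. Let $L^+(A)$ and $L^-(A)$ be its maximum and minimum on $\mathrm{Fix}(A)$.

The derivative of $L$ with respect to $m_{u\to v}$ is $U_{v\to u}/Z_v-m_{v\to u}/Z_{uv}$, which vanishes at a fixed point. Along a differentiable curve of networks and fixed points we therefore have

$$\frac{dL}{dt}=\sum_v\frac1{Z_v}\Big\langle \frac{dA_v}{dt},\bigotimes_u m_{u\to v}\Big\rangle . \tag{3}$$

**Theorem 1.**

1. *The set $\mathrm{Fix}(A)$ is nonempty, and $L$ takes finitely many values on it.*
2. *$L^+$ is upper semicontinuous and $L^-$ is lower semicontinuous.*
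3. *If $A\preceq A'$ and $L^+$ is continuous on the segment from $A$ to $A'$, then $L^+(A)\le L^+(A')$. The same holds for $L^-$.*

**Proof.** Brouwer's theorem gives a fixed point. Over a compact set of networks, the solutions $(A,m)$ of equation (1) form a compact set. Their messages are positive definite, so $L$ is continuous on this set. This proves part 2.

We use three standard facts about semialgebraic sets [10]. Such a set has finitely many components, each connected by semialgebraic paths. A semialgebraic map of one variable is $C^1$ outside a finite set. A semialgebraic family of nonempty sets has a semialgebraic selection.

The set $\mathrm{Fix}(A)$ is semialgebraic. By equation (3), $L$ is constant on each of its components, which proves part 1. For part 3, note that $e^L$ is a rational function. We can therefore select a maximizing, or minimizing, fixed point semialgebraically along the segment. By equation (3), its Bethe value has nonnegative derivative outside a finite set. A continuous function with this property is nondecreasing. ∎

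### 2.2 Local free energies

Fix an integer $r\ge1$. At each site there is a belief $\beta_v$, lying in an arbitrary metric space. A *local free energy of range $r$* is a function

$$F(A,\beta)=\sum_v\big[E_v(A,\beta)+H_v(\beta)\big], \tag{4}$$

together with maps $b$ and $\zeta$, subject to four conditions.

- **(F1) Locality.** $E_v$ and $H_v$ involve only sites within distance $r$ of $v$. The energy $E_v$ is real, and both it and its derivative in $A$ are continuous in $(A,\beta)$. The term $H_v$ is lower semicontinuous with values in $\mathbb R\cup\{+\infty\}$, so it can express an entropy and hard constraints.
- **(F2) Compactness.** $F$ is not identically $+\infty$. For each compact set $\mathcal K$ of networks and each real $c$, the set $\{(A,\beta):A\in\mathcal K,\ F(A,\beta)\le c\}$ is compact.
- **(F3) Beliefs from messages.** A continuous map $b(A,m)$ assigns beliefs to positive definite messages. Its component $b_v$ involves only the tensors within distance $r$ of $v$ and the messages entering or leaving those sites.
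- **(F4) Readout.** A continuous real function $\zeta(A,\beta)$, not necessarily local, satisfies $\zeta(A,b(A,m))=L(A,m)$ for all $m\in\mathrm{Fix}(A)$.

Condition (F4) rules out beliefs that carry no information. We assume no relation between $F$ and $L$.

We call $\beta$ *genuine* for $A$ if some $m\in\mathrm{Fix}(A)$ satisfies

$$F(A,\beta)=F(A,b(A,m)),\qquad \zeta(A,\beta)=L(A,m), \tag{5}$$

and *spurious* otherwise. Equation (5) asks for less than $\beta=b(A,m)$, so beliefs that differ from those of a fixed point by a symmetry of $F$ and $\zeta$ count as genuine.

A *descent algorithm* is a continuous update $\beta\mapsto\Theta(A,\beta)$, defined where $F$ is finite, that strictly lowers $F$ whenever it moves $\beta$. Continuity is joint in $(A,\beta)$. The identity map is a trivial example.

Two examples explain these definitions.

- If we admit only diagonal tensors, we have a classical model with positive factors. The Bethe free energy satisfies (F1)–(F4), with $\zeta=-F$ and with the consistency constraints included in the $H_v$. All its local minimizers are genuine [11].
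- For general tensors, let $\hat U$ be the normalized update, take the messages as beliefs, and set $F=\sum\|m_{v\to u}-\hat U_{v\to u}\|^2$ and $\zeta=L(A,\hat U)$. This also satisfies (F1)–(F4), and all its global minimizers are genuine.

We write

$$g(A)=\min_\beta F(A,\beta). \tag{6}$$

By (F2) the minimum is attained and $g$ is lower semicontinuous. As an infimum of continuous functions of $A$, it is also upper semicontinuous. So $g$ is continuous.

## 3 The Extreme Bethe Values Are Discontinuous

For a classical model, $-L^+$ is the minimum of the Bethe free energy, and hence is continuous. We now show that both $L^+$ and $L^-$ can jump for tensor networks.

Call an edge *idle* if the tensors at both ends have the form $(\cdot)\otimes I$, with the identity on that edge. At a fixed point both of its messages equal $I/2$.

Put $\rho=10r$ and $d=200$, and assume $N>2010r$. The *ladder* has two vertical spines, at $x=\rho$ and $x=5\rho$, which run from height $\rho$ to height $d\rho$. They are joined by $d$ horizontal rungs at heights $\rho,2\rho,\dots,d\rho$. A *ladder network* is one in which every edge outside the ladder is idle. Ladder networks form a convex set.

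**Theorem 2.** *There is a segment of ladder networks on which $L^+$ is discontinuous, and one on which $L^-$ is discontinuous.*

**Proof.** We construct pairs of networks that violate the monotonicity in Theorem 1. We start with semidefinite tensors and perturb them at the end.

*Three matrices.* Index $\mathbb C^2$ by $s=\pm1$. Let $\tau=1/100$ and $\mu=2\sigma+i$, where $\sigma=\pm1$. Define

$$\phi_{st}=1+i\tau st,\qquad M_{ss'}=\tfrac14(1+\mu s+\bar\mu s'+6ss'),\qquad J=\phi M\phi^\dagger . \tag{7}$$

Direct calculation gives

$$J_{ss'}=1+i\tau\mu s-i\tau\bar\mu s'+6\tau^2ss',\qquad z:=\langle M,J\rangle=1-8\sigma\tau+36\tau^2 . \tag{8}$$

The diagonal entries are $M_{ss}=(7+4\sigma s)/4$ and $J_{ss}=1-2s\tau+6\tau^2$. The determinants are $\det M=1/4$ and $\det J=4\tau^2$. So $M$ and $J$ are positive definite. Define a third matrix entrywise by

$$S_{ss'}=M_{ss'}\,J_{ss'}^{\,1-d}. \tag{9}$$

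The quantity $\omega(X)=|X_{+-}|/\sqrt{X_{++}X_{--}}$ is multiplicative under the entrywise product $\circ$. We have $\omega(M)^2=29/33$. Since $J_{++}J_{--}\ge1$, we also have $\omega(J)^2\ge1-4\tau^2$. Hence

$$\omega(S)^2\le\frac{29/33}{1-4(d-1)\tau^2}<0.98^2,\qquad\text{and so}\qquad \tfrac1{50}\,\mathrm{diag}\,S\preceq S\preceq2\,\mathrm{diag}\,S. \tag{10}$$

*The network.* Sites outside the ladder carry the identity. A ladder site carries the identity on its other edges, and one of the following operators on its ladder edges.

- The top corner of each spine carries $\sum_{s,s'}S_{ss'}|ss\rangle\langle s's'|$. It maps an incoming message $X$ to $S\circ X$.
- On each rung, the site with $x=4\rho$ carries $|\phi\rangle\langle\phi|$. It maps $X$ to $\phi X\phi^\dagger$. We call it the *phase site*.
- Every other ladder site carries $\sum_{s,s'}|s\cdots s\rangle\langle s'\cdots s'|$. It multiplies its incoming messages entrywise.

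Call a ladder message *outward* if it travels down a spine or along a rung towards the phase site, and *inward* otherwise. Each ladder edge has one message of each kind.

Give all outward rung messages the value $M$ and all inward rung messages the value $J$. On the spines use the resulting products $S\circ J^{\circ k}$ and $J^{\circ k}$, where $k\ge1$. By equation (9), these messages $m$ satisfy equation (1) on the ladder with proportionality constant one. They are positive definite by the Schur product theorem.

The idle edges contribute a constant factor to $e^L$, which we omit in the comparisons below. Each ladder site and each ladder edge then has $Z=z$. The ladder has $d-2$ more edges than sites, so

$$e^{L/2}=z^{1-d/2}=z^{-99}. \tag{11}$$

*The comparison network.* Replace $S$ by $\hat S=2\,\mathrm{diag}\,S$ if $\sigma=1$, and by $\hat S=\frac1{50}\mathrm{diag}\,S$ if $\sigma=-1$. Every entry of $\phi$ has squared modulus $1+\tau^2$. Thus, for diagonal $X$, both diagonal entries of $\phi X\phi^\dagger$ equal $(1+\tau^2)\operatorname{Tr}X$.

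It follows that there is a fixed point $\hat m$ whose outward messages are all proportional to $\hat S$. The proportionality constants in equation (1) are one if the outward rung messages have trace $t$, where $t^{2-d}=(1+\tau^2)^{d-1}\operatorname{Tr}\hat S$. Each $Z$ then equals $(1+\tau^2)t^2$, and so

$$e^{\hat L/2}=(1+\tau^2)^{d/2}\operatorname{Tr}\hat S . \tag{12}$$

For $\sigma=1$ we have $z=0.9236$ and $\operatorname{Tr}S\le3.5\cdot0.98^{-199}<210$. For $\sigma=-1$ we have $z=1.0836$ and $\operatorname{Tr}S\ge S_{++}\ge3/4$. Therefore

$$\sigma=1:\quad e^{L/2}>1800>430>e^{\hat L/2},\qquad\qquad \sigma=-1:\quad e^{L/2}<0.002<0.015\le e^{\hat L/2}. \tag{13}$$

*Making the tensors positive definite.* In both networks, add $\delta\bigotimes_u m_{v\to u}$ to the tensor at every ladder site $v$. This gives ladder networks $A^\delta$ and $\hat A^\delta$. The added term emits multiples of the messages $m$. So $m$ remains a fixed point of $A^\delta$, and $L(A^\delta,m)\to L$ as $\delta\to0$.

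We claim that all fixed points of $\hat A^\delta$ converge to the normalization of $\hat m$. Consider the closed convex cone

$$\mathcal C=\{X\succeq0:\ |X_{+-}|\le0.98\sqrt{X_{++}X_{--}}\}.$$

It is preserved by entrywise multiplication with any semidefinite matrix. It contains $\hat S$ and all outward messages of $m$. By induction from the top corners, it contains all outward messages of every fixed point of $\hat A^\delta$.

Now take any limit of such fixed points as $\delta\to0$. If $X\in\mathcal C$ has trace one, the diagonal entries of $\phi X\phi^\dagger$ are at least $0.02$. By induction from the phase sites, every limiting inward message has positive diagonal and obeys the unperturbed equation (1) with a nonzero update. By induction from the top corners, every limiting outward message also obeys that equation, and is diagonal and positive definite. The inward messages therefore have equal diagonal entries, and the outward messages are proportional to $\hat S$. This proves the claim. All the factors $Z$ are positive at $\hat m$, so $L^\pm(\hat A^\delta)\to\hat L$.

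Take $\delta$ small. For $\sigma=1$, equations (10) and (13) give $A^\delta\preceq\hat A^\delta$ but $L^+(A^\delta)>L^+(\hat A^\delta)$. For $\sigma=-1$, they give $\hat A^\delta\preceq A^\delta$ but $L^-(\hat A^\delta)>L^-(A^\delta)$. The result follows from part 3 of Theorem 1. ∎

The first example depends on interference. The number $\mu=\sum_{s,s'}sM_{ss'}$ plays the role of the mean of a $\pm1$ spin, yet its real part is $2$.

Since $g$ is continuous, Theorem 2 already excludes the classical relation $g=-L^+$. However, a free energy could rank the fixed points in some other way. The next section closes this possibility.

## 4 Locality Forces the Bethe Value

Throughout this section, $F$ is a local free energy of range $r$ with the following property.

**(G)** *For every network, every global minimizer of $F$ is genuine.*

If a network has only one fixed point $m$, then (G) makes $b(A,m)$ a global minimizer. We use this to determine how $g$ varies on networks without loops. Locality then lets us put the loops back.

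### 4.1 Cutting a wire

Let $p$ be a site at distance at least $\rho$ from the boundary. Its *box* consists of the sites within distance $3r$ of $p$. We call $p$ a *wire site* if every edge meeting the box is idle, except possibly the edges in the horizontal row through $p$. The *window* at $p$ is the list of the tensors in the box other than $A_p$.

A *cut* is a pair $T=(X,X')$ of positive definite matrices. The network $A[T]$ is obtained by replacing $A_p$ with $X\otimes X'\otimes I\otimes I$, where $X$ acts on the left edge and $X'$ on the right edge. The site $p$ then emits $X$ and $X'$ whatever it receives.

Let $Y$ and $Y'$ denote the messages that enter the box along the row from the left and from the right. Let $\ell(X,Y)>0$ be the contraction of the left half of the row with $X$ at one end and $Y$ at the other. Define $\ell'(X',Y')$ in the same way for the right half. For cuts $T_i=(X_i,X_i')$, put

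$$\lambda(T_0,T_1;Y,Y')=\log\frac{\ell(X_1,Y)\,\ell'(X_1',Y')}{\ell(X_0,Y)\,\ell'(X_0',Y')}. \tag{14}$$

**Theorem 3.** *Assume (G), and fix a wire site $p$ and its window. There is a continuous function $\Gamma(T_0,T_1;Y,Y')$ with the following property. Let $A$ be any network with this window such that every $A[T]$ has exactly one fixed point, and such that the entering messages $Y,Y'$ do not depend on $T$. Then*

$$g(A[T_1])-g(A[T_0])=\Gamma(T_0,T_1;Y,Y'), \tag{15}$$

*and the corresponding change in the Bethe value is $\lambda(T_0,T_1;Y,Y')$.*

**Proof.** We use the envelope argument of Danskin [3]. Interpolate linearly between the pairs $T_0$ and $T_1$. Let $A(t)$ be the resulting networks and $m(t)$ their fixed points. The path $m(t)$ is continuous and semialgebraic, and $\beta(t)=b(A(t),m(t))$ minimizes $F(A(t),\cdot)$. Hence

$$F(A(t'),\beta(t'))-F(A(t),\beta(t'))\ \le\ g(A(t'))-g(A(t))\ \le\ F(A(t'),\beta(t))-F(A(t),\beta(t)).$$

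By (F1) and the mean value theorem, $g(A(t))$ is continuously differentiable, with

$$\frac{d}{dt}g(A(t))=\sum_{v:\,|v-p|\le r}\frac{\partial E_v}{\partial A_p}(A(t),\beta(t))\cdot\frac{dA_p}{dt}. \tag{16}$$

By (F1) and (F3), the right side involves only the tensors in the box and the messages on edges meeting it. All of these are determined by the window, the cut, $Y$ and $Y'$. Integration gives equation (15).

Any positive definite $Y,Y'$ can be realized by placing sites that emit them just outside the box. So $\Gamma$ is defined for all of them, and it is continuous because $g$ is. Finally, equation (3) gives $dL/dt=\frac{d}{dt}\log[\ell(X(t),Y)\,\ell'(X'(t),Y')]$. ∎

### 4.2 Comparing two cuts

The function $\Gamma$ might appear to be arbitrary. We determine it by connecting $p$ to a reference site $o=(\rho,\rho)$ and changing the cuts at the two sites in both orders.

**Theorem 4.** *Assume (G). There is a real constant $\kappa$ such that, for every wire site $p$ at distance at least $\rho$ from $o$ and every window at $p$, the difference*

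$$\Gamma(T_0,T_1;Y,Y')-\kappa\,\lambda(T_0,T_1;Y,Y') \tag{17}$$

*does not depend on $Y$ or $Y'$.*

**Proof.** *The reference site.* Let $W=\frac13\mathrm{diag}(2,1,1,2)$, acting on two edges. A site carrying $W$ emits diagonal messages, preserves the trace, and is injective on diagonal matrices. The reference window has $W$ along its row and identities elsewhere. We denote its functions by $\Gamma_o$ and $\ell_o$.

Put $R_0=\mathrm{diag}(2,1)$ and $R_1=\mathrm{diag}(1,2)$. For small $\chi$, there is a unique positive diagonal matrix $V(\chi)$ of trace one with $\ell_o(R_1,V)/\ell_o(R_0,V)=e^\chi$. Define the continuous function

$$f(\chi)=\Gamma_o\big((R_0,I),(R_1,I);V(\chi),I/2\big)-\Gamma_o\big((R_0,I),(R_1,I);V(0),I/2\big). \tag{18}$$

*The test network.* Fix $p$, its window, the cuts $T_0,T_1$, and messages $Y_0,Y'$. Just beyond the right end of the row of $p$, place a site that emits $Y'$. Let $a$ be the site just beyond the left end. Join $a$ to the left end of the reference row by a self-avoiding lattice path. Choose it to avoid both boxes and the two sites just beyond the right ends of their rows. There is room for this because $p$ and $o$ are at least $10r$ from each other and from the boundary. The path sites other than $a$ carry $W$. All remaining tensors and tensor factors are identities.

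When the cut at $o$ is $(R_j,I)$, a diagonal matrix $\tilde R_j$ of trace $3$ arrives at $a$. These two matrices are linearly independent. Let $D_0,D_1$ be the diagonal matrices with $\langle D_i,\tilde R_j\rangle=\delta_{ij}$. Then $D_0+D_1=I/3$. Given a message $Y_1$, place at $a$ the operator

$$K=Y_0\otimes D_0+c\,Y_1\otimes D_1,\qquad c=\frac{\ell(X_0,Y_0)}{\ell(X_0,Y_1)}, \tag{19}$$

with its first factor facing $p$. Since $K=Y_0\otimes I/3+(cY_1-Y_0)\otimes D_1$, it is positive definite when $Y_1$ is close to $Y_0$.

The non-idle edges contain no cycle, so Theorem 3 applies at both $p$ and $o$. With the cut $(R_j,I)$ at $o$, the message entering the box of $p$ from the left is $Y_j$. With the cut $T_i$ at $p$, the message entering the reference box is a diagonal matrix $V_i$ satisfying

$$\frac{\ell_o(R_1,V_i)}{\ell_o(R_0,V_i)}=c\,\frac{\ell(X_i,Y_1)}{\ell(X_i,Y_0)}.$$

Thus $V_0=V(0)$ and $V_1=V(\chi)$, where

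$$\chi=\lambda(T_0,T_1;Y_1,Y')-\lambda(T_0,T_1;Y_0,Y').$$

Let $g_{ij}$ be the value of $g$ with the cut $T_i$ at $p$ and $(R_j,I)$ at $o$. We evaluate $g_{11}-g_{01}-g_{10}+g_{00}$ by equation (15), once at $p$ and once at $o$. This gives

$$\Gamma(T_0,T_1;Y_1,Y')-\Gamma(T_0,T_1;Y_0,Y')=f(\chi). \tag{20}$$

*Linearity of $f$.* Give $p$ a copy of the reference window. Take $T_i=(R_i,I)$, $Y_0=V(s)$ and $Y_1=V(t)$, with $s,t$ small. Then $\chi=t-s$, and equation (20) has the form $\gamma(t)-\gamma(s)=f(t-s)$ for a function $\gamma$. Hence $f(t)=f(s)+f(t-s)$ near zero. By continuity, $f(\chi)=\kappa\chi$ near zero, for a constant $\kappa$ determined by equation (18) alone.

For a general window, equation (20) now says that the difference (17) is locally constant in $Y$. The positive definite messages form a connected set, so it is constant in $Y$. Attaching the path to the right end of the row of $p$ gives the same conclusion for $Y'$, with the same $\kappa$. ∎

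### 4.3 Restoring the loops

**Theorem 5.** *Assume (G). There is a continuous function $C$ on ladder networks such that, for every ladder network $A$ and every $m\in\mathrm{Fix}(A)$,*

$$F(A,b(A,m))=\kappa L(A,m)+C(A). \tag{21}$$

**Proof.** Let $P$ be the set of rung sites with $x=2\rho$, and $Q$ the set with $x=3\rho$. These are wire sites with disjoint boxes, at distance at least $\rho$ from $o$. For $p\in P\cup Q$, let $T_p$ be the pair of horizontal messages that $p$ emits in $m$. Form $A^P$, $A^Q$ and $A^{PQ}$ by making these cuts on $P$, on $Q$, and on both.

The messages $m$ are a fixed point of all three networks. Every cycle of the ladder meets both $P$ and $Q$. So each cut network has exactly one fixed point, whatever values the cuts take. Moreover, the messages entering the box of a cut site do not depend on the cut at that site.

Write $e(A,m)=F(A,b(A,m))$. This is a sum of terms of range $2r$, and no term involves both a site of $P$ and a site of $Q$. Each term of $e(A,m)$ therefore equals the corresponding term for $A^P$ or for $A^Q$. It is finite, because $e=g$ on those two networks. Comparing term by term gives

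$$e(A,m)=e(A^P,m)+e(A^Q,m)-e(A^{PQ},m). \tag{22}$$

By equation (2), the same identity holds for $L$. It therefore holds for $h=e-\kappa L$.

In the three cut networks, now change the cuts one at a time to $(I,I)$, and evaluate $h$ at the unique fixed point after each change. By Theorems 3 and 4, the change in $h$ caused at a site $p$ depends only on $p$, its window and $T_p$. It is therefore the same in $A^{PQ}$ as in $A^P$ or $A^Q$, and it cancels from the right side of the identity for $h$.

What remains is a signed sum of the values of $g-\kappa L$ on three networks that do not involve $m$. We call this sum $C(A)$. It is continuous because $g$ is continuous and these networks have unique fixed points. ∎

## 5 Spurious Minima and Descent Algorithms

We can now prove the main result.

**Theorem 6.** *Let $N>2010r$. Let $F$ be a local free energy of range $r$, satisfying (F1)–(F4), for positive definite networks of bond dimension two on the $N\times N$ lattice. Let $\Theta$ be a descent algorithm for $F$. Then at least one of the following holds.*

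- *(a) Some network has a spurious global minimizer. This minimizer is fixed by $\Theta$.*
- *(b) Every network in some nonempty open set has a spurious local minimizer that is fixed by $\Theta$.*

**Proof.** Every global minimizer is fixed by $\Theta$. So suppose that (a) fails, which means that (G) holds. For every fixed point we have $F(A,b(A,m))\ge g(A)$, and by (G) equality holds for at least one. Theorem 5 then gives, on ladder networks,

$$g(A)-C(A)=\min_{m\in\mathrm{Fix}(A)}\kappa L(A,m). \tag{23}$$

The left side is continuous. The right side is $\kappa L^+(A)$ if $\kappa<0$ and $\kappa L^-(A)$ if $\kappa>0$. Both cases contradict Theorem 2, so $\kappa=0$. Hence the beliefs of *every* fixed point of a ladder network minimize $F$ globally.

Choose a ladder network $A$ at which $L^+$ is discontinuous. Let $L^*=L^+(A)$, and let $\beta^*$ be the beliefs of a fixed point that attains this value. Because $L^+$ is upper semicontinuous, there is an $\eta>0$ such that the set

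$$\mathcal O=\{A':\ L^+(A')<L^*-\eta\}$$

is open in the space of all networks and has $A$ in its closure. By part 1 of Theorem 1, we may shrink $\eta$ so that every other value of $L$ on $\mathrm{Fix}(A)$ lies below $L^*-\eta$.

The set $\mathcal N=\{\beta:\zeta(A,\beta)\ge L^*-\eta\}$ is closed and contains $\beta^*$. For each network $A'$, let $\beta'$ minimize $F(A',\cdot)$ on $\mathcal N$. Such a point exists by (F2). As $A'\to A$,

$$F(A',\beta')\le F(A',\beta^*)\longrightarrow g(A).$$

By (F2), every sequence of these points has a convergent subsequence. Its limit $\beta$ lies in $\mathcal N$ and minimizes $F(A,\cdot)$ globally. So $\Theta(A,\beta)=\beta$, and $\beta$ is genuine by (G). The choice of $\eta$ then forces $\zeta(A,\beta)=L^*$. By continuity, the three numbers

$$\zeta(A,\beta'),\qquad \zeta\big(A,\Theta(A',\beta')\big),\qquad \zeta(A',\beta') \tag{24}$$

all tend to $L^*$. They therefore exceed $L^*-\eta$ for all $A'$ in an open neighbourhood of $A$.

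Take $A'$ in the intersection of this neighbourhood with $\mathcal O$, which is a nonempty open set. The first number in (24) shows that $\beta'$ is interior to $\mathcal N$, so it is a local minimizer of $F(A',\cdot)$. The second shows that $\Theta(A',\beta')\in\mathcal N$. Thus $\Theta$ cannot lower $F$ at $\beta'$ and must fix it. The third exceeds $L^+(A')$, so $\beta'$ is spurious. This proves (b). ∎

**Corollary.** *On this lattice, no local free energy of range $r$ has only genuine local minimizers for all networks. No descent algorithm for such a free energy has only genuine fixed points for all networks.*

**Proof.** Apply Theorem 6, taking $\Theta$ to be the identity for the first statement. ∎

In particular, consider any split of a local free energy into a convex and a concave part. If the resulting outer step of [12] is a continuous, strictly descending map, then the corollary applies to it, even when the inner loop is solved exactly.

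## 6 Discussion

This section identifies the source of the obstruction and states what Theorem 6 leaves open.

### 6.1 The role of entanglement

Matrix-valued messages do not by themselves prevent descent. Suppose the site operators are given in separable form,

$$A_v=\sum_x\psi_v(x)\bigotimes_u a_{vu}(x),$$

with positive weights $\psi_v(x)$ and positive definite factors $a_{vu}(x)$. Under the update (1), the numbers $\langle a_{vu}(x),m_{u\to v}\rangle$ obey classical BP with pair potentials $\psi_{uv}(x',x)=\langle a_{uv}(x'),a_{vu}(x)\rangle$. The algorithm of [12] then applies directly. The obstruction therefore requires entanglement between the edges of a site.

### 6.2 Scope of the hypotheses

Some restriction on the constraints is unavoidable. If they could depend freely on the tensors, we could impose equation (1) itself, and finding a feasible point would be the original problem. Condition (F3) has a similar purpose. Without it, equality constraints could copy one global variable to every site and make any entropy look local.

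Theorem 6 concerns the worst case. The conditioning of the networks in the proof may deteriorate as $r$ grows, so the result does not conflict with convergence under strong injectivity [6]. It does not cover nonlocal objective functions, constraints that depend on the tensors, or algorithms with discontinuous or random steps. It also says nothing against continuation methods that use no descent function. Finally, we have not determined the computational complexity of finding a Hermitian BP fixed point.

## 7 Conclusion

The classical double-loop algorithm rests on a local function whose local minima are all BP fixed points. We have shown that tensor network states have no such function satisfying (F1)–(F4), already on the square lattice with bond dimension two. If the global minima of a candidate are correct, then on ladder networks it must either rank the fixed points by their Bethe values or treat them all equally. The first is impossible because the extreme Bethe values jump. The second leaves a spurious minimum behind when a fixed point disappears. A general convergent replacement for tensor-network BP must therefore give up one of these conditions, or give up continuous descent.
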